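# The complexity of stationary time-vertex recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which stationary processes on a graph can be recovered from incomplete measurements in nearly linear time. We show that the answer is governed by one number, the *steepness* $s$, which measures how far the power spectrum is from having log-log slope between $-1$ and $1$ in the graph frequency. Three statements hold for every spectrum, monotone or not. (a) On every graph and for every pattern of missing values, the MMSE estimate can be computed with $\tilde O(\sqrt s)$ filtering operations, the condition number entering only through logarithms. (b) This count is optimal for filter-based methods, and on graphs with vertex masses the problem contains general sparse least squares with condition number $\Theta(s)$. (c) Misjudging the edge weights by a factor of two multiplies the mean-squared error by $\Theta(s^2)$ in the worst case. The spectra that permit fast recovery are therefore also those that tolerate an approximately known graph.

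**Keywords:** stationarity, time-vertex processes, MMSE recovery, preconditioning, fine-grained complexity

## 1 Introduction

A statistical model of a large network is useful only if one can compute with it. Suppose that a process evolves on $N$ vertices for $T$ timesteps and that an arbitrary subset of its entries is observed. The best linear estimate of the other entries then solves a dense system with up to $NT$ unknowns.

Loukas and Perraudin [1] proposed to model such processes as jointly wide-sense stationary (JWSS). The covariance is then a filter, described by a joint power spectral density (JPSD) $h(\lambda,\omega)$ of the graph frequency $\lambda$ and the angular frequency $\omega$. Because filters can be applied quickly, they concluded that minimum mean-squared error (MMSE) recovery takes nearly linear time. They also found experimentally that the model stays useful when the graph is inexact.

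Their argument bounds the cost of one iteration of a solver. The standard bound on the number of iterations is the square root of the condition number, which is polynomially large for processes with long-range correlations. Laplacian solvers remove this dependence for spectra such as $1/(\kappa^2+\lambda)$, but the purpose of stationarity is to allow other spectra. Two questions remain: which spectra admit fast recovery, and which tolerate errors in the graph?

### 1.1 Contributions

We answer both questions in terms of the steepness $s$ of the JPSD (Definition 1).

Our main result is a preconditioner that reduces the condition number of the recovery problem to $s$ times a squared logarithm (Theorem 1). It assumes nothing about the geometry of the graph, the pattern of missing values or the dependence of $h$ on $\omega$. For bounded $s$ its cost is nearly linear in the number of edges. The construction averages the information in the measurements over larger and larger neighborhoods. Its errors do not compound across scales, because the result always lies between an arithmetic and a harmonic mean of the spectrum.

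We then prove converses for each individual spectrum. Methods built from filters need $\Omega(\sqrt s)$ steps (Theorem 3). Arbitrary algorithms face general sparse linear algebra (Theorem 2), which gives a dichotomy (Corollary 1). Finally, the worst-case price of an inexact graph is $\Theta(s^2)$ (Theorem 4).

There are two limitations. First, the running time is nearly linear in $T$ for fixed sensors and for a family of non-separable spectra, but cubic in $T$ in general. Second, the reduction of Theorem 2 preserves size when vertices may have unequal masses, as they do for the normalized Laplacian. For the combinatorial Laplacian it enlarges the graph, and there we do not settle the complexity of unrestricted algorithms. Theorems 1, 3 and 4 hold for the combinatorial Laplacian as stated.

### 1.2 Related work

*Graph signal processing.* Wiener estimation for stationary graph signals is developed in [1, 2], and graph Matérn models in [3]. Gama, Bruna and Ribeiro [4] showed that filters with bounded $\lambda h'(\lambda)$ are stable in operator norm under relative perturbations. Recovery calls for multiplicative control instead. Our upper bound for inexact graphs adapts a classical argument from interpolation theory [5].

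*Fast solvers.* Interpolation of a Markov field with Laplacian precision is a diagonally dominant system, solvable in nearly linear time [6]. The same holds for block diagonally dominant systems [7]. Dense matrices that are spectrally close to a Laplacian or its inverse can be handled in nearly quadratic time [8]. To our knowledge, the spectra reached in these ways are monotone in $\lambda$, up to constant factors. Fast methods for smoother kernels [9, 10] use low-dimensional geometry. When our smoothers are averages over nested partitions, our recursion becomes the exact estimator for tree models of Chou, Willsky and Benveniste [11]. Its frequency bands resemble those of diffusion wavelets [12].

*Hardness.* Kyng and Zhang [13] showed that several structured families of systems are as hard as general sparse ones, for which the recent bound of [14] is still quadratic. Alman et al. [15] classified geometric kernels by a multiplicative Lipschitz condition, for different problems. Our lower bounds use Gremban's double cover [16], Szegedy's orthogonal dilation [17] and the chain argument of convex optimization [18].

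## 2 Preliminaries

**General notation.** We write $\preceq$ for the positive semidefinite order and $\|z\|_S^2=z^\top Sz$. Costs count operations on real numbers. The notation $\tilde O$ hides powers of the logarithms of $NT$, of $1/\varepsilon$, and of the ranges (largest over smallest value) of the weights, masses, band and JPSD defined below.

**Time-vertex processes.** The graph has $N$ vertices, none isolated, $E$ edges, a symmetric weight matrix $W\ge0$ and a positive diagonal matrix $M$ of vertex masses. Its Laplacian is
$$L_G=M^{-1/2}\big(\operatorname{diag}(W\mathbf 1)-W\big)M^{-1/2}.$$
Unit masses give the combinatorial Laplacian. Masses equal to the degrees, with loops allowed, give the normalized one. The positive vector $u=M^{1/2}\mathbf 1$ satisfies $L_Gu=0$. A *band* for the graph is an interval $[a,b]\subset(0,\infty)$ containing the nonzero eigenvalues of $L_G$.

Let $L_T$ be the Laplacian of the cycle of length $T$. A *joint filter* $f(L_G,L_T)$ multiplies the component of a signal at frequencies $(\lambda,\omega)$ by $f(\lambda,\omega)$, where $f$ is real and even in $\omega$. Joint filters are symmetric and commute. A zero-mean process $x\in\mathbb R^{NT}$ is JWSS if its covariance is $\Sigma=h(L_G,L_T)$. We assume $h>0$.

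**Recovery.** A matrix is *local* if it is block diagonal with one block per vertex. We observe $y=Ax+w$, where the noise $w$ has zero mean and is uncorrelated with $x$. Both $A$ and the noise covariance $\Sigma_w\succeq0$ are local, with at most $T$ rows per vertex. This covers interpolation and forecasting from any set of entries, with or without noise. We assume that $\Sigma_y=A\Sigma A^\top+\Sigma_w$ is invertible, which only excludes redundant measurements.

The linear MMSE estimate is $\dot x=\Sigma A^\top\Sigma_y^{-1}y$. We call $\tilde x$ an *$\varepsilon$-solution* if
$$\|\tilde x-\dot x\|_{\Sigma^{-1}}\le\varepsilon\,\|y\|_{\Sigma_y^{-1}}.\tag{1}$$

**Laplacian solvers.** We use the following result [6, 7]. Given a positive definite, symmetric, diagonally dominant matrix $S$ with $m$ nonzeros, a randomized algorithm builds, with high probability, a symmetric linear operator between $(1-\delta)S^{-1}$ and $(1+\delta)S^{-1}$. Building and applying it costs $m$ times a polylogarithm of $m$, $1/\delta$ and the condition number.

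## 3 Spectral steepness

### 3.1 Definition

For $\lambda,\lambda'>0$, let $q(\lambda,\lambda')=\max(\lambda/\lambda',\lambda'/\lambda)$.

**Definition 1 (Steepness).** The steepness of $h$ on an interval $I\subseteq(0,\infty)$ is
$$s=\max_\omega\ \sup_{\lambda,\lambda'\in I}\ \frac{h(\lambda,\omega)}{h(\lambda',\omega)\,q(\lambda,\lambda')}.$$

Thus $s\ge1$, with equality exactly when $\log h$ is 1-Lipschitz in $\log\lambda$. The values $h(0,\omega)$ play no role.

**Property 1.** The function $g(\lambda,\omega)=\inf_{\lambda'\in I}h(\lambda',\omega)\,q(\lambda,\lambda')$ has steepness one on $(0,\infty)$, and $g\le h\le sg$ on $I$.

The first claim follows from $q(\lambda,\lambda'')\le q(\lambda,\lambda')q(\lambda',\lambda'')$, and the second from the definition.

Steepness is unchanged if $h$ is inverted or multiplied by a positive function of $\omega$. A sum is no steeper than its steepest term.

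### 3.2 Relations to classical models

Steepness is at most the range of $h$, and can be far smaller.

| JPSD for $\lambda>0$ | Model | Steepness on $[a,b]$ |
|---|---|---|
| $(\kappa^2+\lambda)^{-\nu}$, $0<\nu\le1$ | rough Matérn field | $1$ |
| $(\kappa^2+\lambda)^{-\nu}$, $\nu>1$, $\kappa^2\in[a,b]$ | smooth Matérn field | $\Theta((b/\kappa^2)^{\nu-1})$ |
| $\lambda/(\lambda^2+\omega^2)$ | diffusion driven by random flows on the edges | $1$ |
| $1/(\lambda^2+\omega^2)$ | diffusion driven by noise at the vertices | $b/a$ |

The third spectrum is neither separable nor monotone. In general, a JPSD of steepness one may have any number of peaks and valleys, placed differently for each $\omega$.

## 4 Recovery of JWSS processes

The algorithm is given a band, a bound on the range of $h$, the values $h(0,\omega)$, and the infimum of $h(\cdot,\omega)$ on each octave of the band. It also needs to multiply by $\Sigma$. For spectra that are analytic in a sector, including all those in the table, one multiplication costs $\tilde O(ET)$ (Appendix 8.1).

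**Theorem 1.** *Let $h$ have steepness $s$ on a band for the graph. With high probability, an $\varepsilon$-solution can be computed using $\tilde O(\sqrt s)$ multiplications by $\Sigma$ and the following number of further operations:*

*(a) $\tilde O\big(ET^2+NT^3+\sqrt s\,(ET+NT^2)\big)$, for arbitrary local measurements;*

*(b) $\tilde O(\sqrt s\,ET)$, if each vertex is either unobserved or observed at all times in time-stationary noise;*

*(c) $\tilde O(\sqrt s\,ET)$, if $A$ selects an arbitrary set of entries, $\Sigma_w$ is diagonal, and $h=\varphi\circ\psi$ with*
$$\psi(\lambda,\omega)=\lambda^\alpha+c\,(2-2\cos\omega)^\beta,\qquad \alpha,\beta\in(0,1]\text{ fixed},\quad c>0.$$
*In case (c), the band contains the nonzero values of $\psi$ on the joint spectrum, and the steepness and the input refer to $\varphi$.*

Already for $T=1$ and $A=I$, this gives a nearly linear time solver for $h(L_G)+D$, where $D$ is any nonnegative diagonal matrix and $h$ is analytic in a sector and has bounded steepness. Such matrices are dense and can have off-diagonal entries of both signs.

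### 4.1 The averaging preconditioner

We describe the construction for a signal space divided into *sites* of $p$ coordinates each. In case (a) the sites are the vertices and $p=T$. In case (c) they are the entries and $p=1$. In this subsection, local means block diagonal by site, and $B(v)$ is the block of $B$ at site $v$. There are two ingredients.

- *Smoothers* $J_k=\hat J_k\otimes I_p$, for $0\le k<r$. Each $\hat J_k$ is symmetric and entrywise nonnegative, and $\hat J_ku=u$ for a positive vector $u$.
- *Reference covariances* $H_k=I\otimes\hat H_k\succ0$, for $0\le k\le r$.

All of these matrices are required to commute.

**Construction.** Let $K=(AH_0A^\top+\Sigma_w)^{-1}$, $B_0=A^\top KA$ and $\Delta_k=H_{k+1}-H_k$. For $k=0,\dots,r-1$, compute the local matrices
$$\bar B_k(v)=\sum_{v'}\hat J_k[v,v']\,\frac{u_{v'}}{u_v}\,B_k(v'),\qquad R_k=(I+\Delta_k\bar B_k)^{-1},\qquad B_{k+1}=\bar B_kR_k.\tag{2}$$
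The preconditioner is $P=K-KA\,\Theta_0A^\top K$, where
$$\Theta_r=0,\qquad\Theta_k=J_k\big(R_k\Delta_k+R_k\Theta_{k+1}R_k^\top\big)J_k.\tag{3}$$
The matrices $\Theta_k$ are never formed. Applying $P$ takes $2r$ smoothings and $O(r)$ local multiplications.

**Analysis.** Define
$$\pi_k=(I-J_k^2)\prod_{i<k}J_i^2\quad(k<r),\qquad\pi_r=\prod_{i<r}J_i^2.$$
By the Perron–Frobenius theorem $J_k^2\preceq I$, so the $\pi_k$ are positive semidefinite. They sum to $I$. The corresponding arithmetic and harmonic means of the reference covariances are
$$\Sigma^+=\sum_{k=0}^r\pi_kH_k,\qquad\Sigma^-=\Big(\sum_{k=0}^r\pi_kH_k^{-1}\Big)^{-1}.$$

**Proposition 1.** *The construction is well defined, and*
$$(A\Sigma^+A^\top+\Sigma_w)^{-1}\preceq P\preceq(A\Sigma^-A^\top+\Sigma_w)^{-1}.$$

The proof is in Appendix 8.2. Its idea is that exact elimination would replace $B_k$ by the dense matrix $J_kB_kJ_k$. We use the local matrix $\bar B_k$ instead. Jensen's inequality bounds the difference by a filter that does not depend on the measurements, so the whole error can be charged to the prior.

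### 4.2 Choice of scales

*Proof of Theorem 1.* Let $\chi$ bound the range of $h$ over all $\omega$ and all $\lambda\in\{0\}\cup[a,b]$. Set $t_k=2^{-k}b$, and let $r\ge1$ be the least integer with $t_{r-1}\le a/\chi$. With $g$ from Property 1, choose
$$\hat J_k=(I+L_G/t_k)^{-1},\qquad\hat H_k=g(t_k,L_T)\quad(k<r),\qquad\hat H_r=h(0,L_T).$$
The matrix $\hat J_k$ fixes $u$, and it is nonnegative because it is the inverse of an M-matrix. The input determines $g(t_k,\omega)$ within a factor of two. This affects only constants below, so we ignore it.

View $J_k$ and $\pi_k$ as functions of $\lambda$. At $\lambda=0$ we have $\pi_r=1$, so both means equal $h(0,\omega)$. Now let $\lambda\in[a,b]$ and $k<r$. If $\lambda\le t_k$, then $\pi_k\le1-J_k^2\le2\lambda/t_k$. If $\lambda>t_k$, then $k\ge1$ and $\pi_k\le J_{k-1}\le2t_k/\lambda$. In both cases
$$\pi_k(\lambda)\,q(\lambda,t_k)\le2.\tag{4}$$
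Since $g$ has steepness one, it follows that $\pi_k(\lambda)\,g(t_k,\omega)^{\pm1}\le2g(\lambda,\omega)^{\pm1}$.

For the last term, $\pi_r(\lambda)\le t_{r-1}/\lambda\le1/\chi$. On the band, $g$ lies between the extreme values of $h$. Hence $\pi_r(\lambda)\,h(0,\omega)^{\pm1}\le g(\lambda,\omega)^{\pm1}$. Summing over $k$ and using $g\le h\le sg$, we obtain
$$\Sigma^+\preceq(2r+1)\Sigma,\qquad\Sigma^-\succeq\frac{\Sigma}{(2r+1)s}.$$
Proposition 1 now gives
$$\frac{1}{2r+1}\,\Sigma_y^{-1}\preceq P\preceq(2r+1)\,s\,\Sigma_y^{-1}.\tag{5}$$

After $O(r\sqrt s\log(2/\varepsilon))$ iterations, preconditioned conjugate gradients returns $z$ with $\|z-\Sigma_y^{-1}y\|_{\Sigma_y}\le\varepsilon\|y\|_{\Sigma_y^{-1}}$. Since $A\Sigma A^\top\preceq\Sigma_y$, the vector $\tilde x=\Sigma A^\top z$ satisfies (1).

It remains to count operations. After scaling by $M^{1/2}$, applying $\hat J_k$ is a diagonally dominant solve and costs $\tilde O(E)$. Appendix 8.1 accounts for its inexactness.

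(a) Each level of (2) takes $T^2$ such solves and $O(N)$ operations on $T\times T$ matrices. Applying $P$ costs $\tilde O(ET+NT^2)$.

(b) The discrete Fourier transform splits the problem into $O(T)$ problems with one timestep each.

(c) Take the entries as sites. Build scalar references from $\varphi$ as above, and let $J_k$ be the joint filter with response $1/(1+z_k)$, where
$$z_k=t_k^{-1/\alpha}\lambda+(c/t_k)^{1/\beta}(2-2\cos\omega).$$
This is a resolvent of the Laplacian of a weighted product graph with $O(ET)$ edges, so it is a smoother that can be applied in $\tilde O(ET)$ operations.

Write $\psi/t_k=p_1+p_2$ according to the two terms of $\psi$, so that $z_k=p_1^{1/\alpha}+p_2^{1/\beta}$. If $\psi\le t_k$, then $z_k\le\psi/t_k$. If $\psi\ge2t_k$, then $z_k\ge\max(p_1,p_2)\ge\psi/(2t_k)$. Hence $J_k\le2t_k/\psi$ for all $\psi>0$. Therefore (4) holds with $\psi$ in place of $\lambda$ and the constant $4$, and $\pi_r\le2/\chi$. The rest of the argument is unchanged. ∎

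## 5 Limits of fast recovery

### 5.1 Graphs with two active frequencies

To treat every spectrum, however irregular, we need instances that involve only two values of $h$. Fix $0<\lambda_1<\lambda_2$ and $\omega$. Write $h_i=h(\lambda_i,\omega)$ and
$$\sigma=\frac{\lambda_1}{\lambda_2}\max\Big(\frac{h_1}{h_2},\frac{h_2}{h_1}\Big).$$
If $h$ has steepness at least $s\ge4$ on some interval, we can choose these frequencies so that $\sigma\ge s/2$.

The graphs below have vertices $(1,i,\pm)$ and $(2,i,\pm)$, which come in pairs. A signal is *odd* if it changes sign when the two vertices of every pair are exchanged.

**Proposition 2.** *Let $\sigma\ge2$ and $\ell\ge1$. There is a number $\rho$ with*
$$0<\eta:=\frac{1-\rho^2}{\rho^2}\le\frac{400\,\ell^2}{\sigma}$$
*for which the following holds. Let $O$ be an orthogonal matrix supported on a pattern with at most $\ell$ positions in each row and column. Join the two vertices of each pair, and join $(1,i,\pm)$ to both of $(2,j,\pm)$ for each position $(j,i)$ of the pattern. Weights and masses can be assigned so that:*

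*(a) The odd signals form an invariant subspace of $L_G$, on which its only eigenvalues are $\lambda_1$ and $\lambda_2$.*

*(b) Let $\xi_1[i]$ and $\xi_2[i]$ be the $\cos(\omega t)$ components of the differences of $x$ across the pairs $(1,i,\pm)$ and $(2,i,\pm)$, scaled to unit variance. The scaling does not depend on $O$, and*
$$\xi_2=\rho\,O\xi_1+\sqrt{1-\rho^2}\,\xi',\tag{6}$$
*where $(\xi_1,\xi')$ has identity covariance. If some pairs are observed at all times without noise, the MMSE estimate of $(\xi_1,\xi_2)$ depends only on its observed coordinates.*

*(c) The masses are $1$ and $m=\lceil\lambda_2/\lambda_1\rceil$. The weights lie in $[(\lambda_2-\lambda_1)/(7\ell),\,2\lambda_2]$, and each varies by at most a factor of two as $O$ varies.*

*If $\lambda_2\le1$, adding loops makes $L_G$ a normalized Laplacian. For any $\lambda_2$, replacing each vertex of mass $m$ by $m$ copies gives a combinatorial Laplacian for which (a) and (b) hold on signals that are constant across copies.*

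The proof is in Appendix 8.2.

### 5.2 General algorithms

**Theorem 2.** *Fix $d$, and let $\eta$ be given by Proposition 2 with $\ell=(d+1)^2$. Let $F\in\mathbb R^{n\times n}$ have at most $d$ nonzeros in each row and column, each of magnitude at most $1/d$, and let $f\in\mathbb R^n$. In $O(nT)$ operations one can construct a noiseless interpolation problem with JPSD $h$, on a graph with $O(n)$ edges, such that every $\varepsilon$-solution yields*
$$z=(F^\top F+\eta I)^{-1}F^\top f$$
*with Euclidean error at most $\varepsilon\|f\|_{(FF^\top+\eta I)^{-1}}$.*

*Proof.* Take orthonormal basis vectors $c_j$ for the columns, $r_i$ for the rows and $e_{ij}$ for the nonzeros of $F$. Define the unit vectors
$$c_j'=\sum_i\sqrt{|F_{ij}|}\,e_{ij}+\Big(1-\sum_i|F_{ij}|\Big)^{1/2}c_j,$$
$$r_i'=\sum_j\operatorname{sign}(F_{ij})\sqrt{|F_{ij}|}\,e_{ij}+\Big(1-\sum_j|F_{ij}|\Big)^{1/2}r_i.$$
Let $U$ be the product of the reflections exchanging $c_j$ and $c_j'$. These act on disjoint sets of at most $d+1$ coordinates. Define $V$ in the same way from the rows. Then $O=VU$ is orthogonal, has at most $\ell$ nonzeros in each row and column, and satisfies
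$$r_i^\top Oc_j=\langle r_i',c_j'\rangle=F_{ij}.$$

Apply Proposition 2. Observe $\xi_1$ everywhere except at the indices $c_j$, and observe $\xi_2$ only at the indices $r_i$. As data, take the odd signal proportional to $\cos(\omega t)$ for which the observed part of $\xi_1$ is zero and that of $\xi_2$ is $\rho f$. By (6), the estimate of the missing part of $\xi_1$ is
$$\rho F^\top\big(\rho^2FF^\top+(1-\rho^2)I\big)^{-1}\rho f=z,$$
and $\|y\|_{\Sigma_y^{-1}}=\|f\|_{(FF^\top+\eta I)^{-1}}$. Since $\xi_1$ has identity covariance, the left side of (1) bounds the Euclidean error in $\xi_1$. ∎

Scaling $F$ down produces any larger ridge parameter. So interpolation at steepness $s$ contains sparse ridge regression with condition number $\Theta(s)$. Lowering the exponent of $\sqrt s$ in Theorem 1, for any family of spectra with growing steepness, would improve on conjugate gradients for general sparse least squares.

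**Corollary 1 (Dichotomy).** *Fix $T$ and a JPSD whose values on $[1/x,x]$ lie between $x^{-O(1)}$ and $x^{O(1)}$. Let $s(x)$ be its steepness on that interval. Consider instances whose weights, masses and accuracy lie between $N^{-O(1)}$ and $N^{O(1)}$.*

*(a) If $s(x)=x^{o(1)}$, recovery takes $E^{1+o(1)}$ operations and $N^{o(1)}$ multiplications by $\Sigma$.*

*(b) Otherwise, a recovery algorithm of cost $O(E^\gamma)$, with $\gamma\ge1$, solves all nonsingular, polynomially conditioned linear systems with $n$ nonzeros to inverse polynomial accuracy in $O(n^\gamma)$ operations, for infinitely many $n$. It does so for all $n$ if $s(x)\ge x^{\Omega(1)}$ for all large $x$.*

*Proof.* These graphs have a band $[N^{-O(1)},N^{O(1)}]$, so (a) follows from Theorem 1.

For (b), scale the system so that its largest entry is one. Replace each variable by a chain of equal copies and each equation by a chain of partial sums. After scaling again, this gives a system $Fz=f$ of size $O(n)$, with $d=3$ and $\|F^{-1}\|\le n^{O(1)}$. The ridge solution differs from $F^{-1}f$ by a relative error of at most $\eta\|F^{-1}\|^2$.

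There is $c>0$ with $s(x)\ge x^c$ for arbitrarily large $x$. For such $x$, choose $\lambda_1,\lambda_2\in[1/x,x]$ with $\sigma\ge x^c/2$. We may assume $\lambda_2\ge2\lambda_1$: otherwise, pairing $\lambda_1/2$ with one of the two frequencies gives a value of at least $\sqrt\sigma/4$. Take $n$ to be a small power of $x$. Then $\eta$ is below any prescribed inverse power of $n$. The weights, the masses and $1/\eta$ remain polynomially bounded, by Proposition 2(c) and (11). Theorem 2, with a suitable $\varepsilon=n^{-O(1)}$, completes the reduction. ∎

For the power laws $\lambda^{-\nu}$, the transition occurs exactly at $|\nu|=1$.

### 5.3 Filtering schemes

For the methods commonly used in graph signal processing, the lower bound is unconditional. A *filtering scheme* for an interpolation problem computes its output from $A^\top y$ by linear combinations, local linear maps and joint filters. The filters may have arbitrary responses, and all coefficients may depend on the instance and on $y$. The one restriction is that a local map has equal blocks at two vertices whenever an automorphism of the weighted graph that preserves the observed set maps one to the other.

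The iterations proposed in [1] are filtering schemes. So is the algorithm of Theorem 1(a) with exact smoothers, which uses $O(r^2\sqrt s\log(2/\varepsilon))$ filters.

**Theorem 3.** *There is an absolute constant $s_0$ such that the following holds. Let $h$ have steepness at least $s\ge s_0$ on some interval, and let $\varepsilon\le1/4$. Then there is a noiseless interpolation problem, with a combinatorial Laplacian, on which every filtering scheme needs $\Omega(\sqrt s\log(1/\varepsilon))$ filters to find an $\varepsilon$-solution.*

*Proof.* Use the instance of Theorem 2, in its combinatorial form, with $(Fz)_i=(z_i-z_{i-1})/2$ on $\mathbb Z_n$ and $f$ the unit vector at $0$. Here $\eta=O(1/s)$, and we choose $s_0$ so that $\eta\le1$. Give position $j$ to the indices $c_j$, $r_j$ and $e_{ij}$. Adjacent vertices then have positions that differ by at most one.

The data are odd and constant across copies, and every permitted operation preserves these properties. On such signals $L_G$ has two eigenvalues. So at each angular frequency, every filter acts as an affine function of $L_G$ and extends the support by at most one edge. After $t$ filters, the output vanishes at all positions $|j|>t$.

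As $n\to\infty$, the exact solution converges to a sequence with $z_j=-z_{-1-j}\propto\zeta^j$ for $j\ge0$. Here $\zeta<1$ solves $\zeta+1/\zeta=2+4\eta$, which gives $\zeta\ge e^{-2\sqrt\eta}$. Since $FF^\top$ has symbol $\sin^2(\theta/2)$,
$$\|f\|^2_{(FF^\top+\eta I)^{-1}}\to\frac1{\sqrt{\eta(1+\eta)}},\qquad\|z\|^2\to\frac1{2\sqrt\eta\,(1+\eta)^{3/2}}.$$
In the limit, the part of $z$ beyond distance $t$ has norm at least $\zeta^{t+1}\|z\|$. By Theorem 2, an $\varepsilon$-solution therefore requires
$$\varepsilon\ge\tfrac12e^{-2\sqrt\eta\,(t+1)}-o(1).$$
Taking $n$ large proves the claim. ∎

## 6 Recovery with an approximately known graph

Suppose that the estimator uses the correct JPSD but the Laplacian $L'_G$ of another graph, with
$$c^{-1}L_G\preceq L_G'\preceq c\,L_G.\tag{7}$$
For equal masses, this holds when every edge weight is correct within a factor of $c$. It also holds for spectral sparsifiers.

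**Theorem 4.**

*(a) Let $h$ have steepness $s$ on a band for both graphs. Under (7), the error covariance of the estimator is at most $16c^2s^2$ times the optimal one.*

*(b) Let $h$ have steepness at least $s$ on some interval, where $s$ exceeds an absolute constant. Then there are two graphs with unit masses, the same edges and weights within a factor of two, and a noiseless interpolation problem, for which some linear functional of $x$ is estimated with $\Omega(s^2)$ times its optimal mean-squared error.*

*Proof.* (a) The two Laplacians have the same kernel, on which the two covariances agree. We work on its orthogonal complement, with $\omega$ fixed.

With $g$ from Property 1, the function $\phi(z)=\sqrt z\,g(\sqrt z)$ is nondecreasing, and $\phi(z)/z$ is nonincreasing. The least concave majorant of such a function lies between $\phi$ and $2\phi$. It has the form $c_0+c_1z+\int\min(z,t)\,d\mu(t)$, with $c_0,c_1\ge0$ and a positive measure $\mu$ [5, §5.4]. Replacing $\min(z,t)$ by $zt/(z+t)$ loses at most a factor of two. Setting $z=\lambda^2$ and dividing by $\lambda$, we obtain
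$$f(\lambda)=\frac{c_0}\lambda+c_1\lambda+\int\Big(\frac1\lambda+\frac\lambda t\Big)^{-1}d\mu(t),\qquad \frac f2\le h\le2sf\ \text{ on the band}.$$
The two-sided relation (7) is preserved by inverses and positive combinations. It therefore holds between $f(L_G)$ and $f(L'_G)$. Hence each of the two covariances is at most $4cs$ times the other.

The error covariance of any fixed linear estimator thus changes by at most a factor of $4cs$ between the two models. We apply this once to the estimator in use, then invoke its optimality in the assumed model, and apply it again to the true MMSE estimator. This gives the factor $(4cs)^2$.

(b) Apply the combinatorial form of Proposition 2 with the full $2\times2$ pattern, so that $\eta=O(1/s)$ and $\eta\le1/2$. Let the true graph have $O=I$. Let the assumed graph have an orthogonal matrix with first row $(\sqrt\eta,\sqrt{1-\eta})$. Observe $\xi_1[2]$ and $\xi_2[1]$, and estimate $\xi_1[1]$.

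By (6), the optimal error is $1-\rho^2\le\eta$. The assumed model gives the estimate
$$\frac{\xi_2[1]-\rho\sqrt{1-\eta}\;\xi_1[2]}{2\rho\sqrt\eta}.$$
In the true model, $\xi_1[2]$ is uncorrelated with both $\xi_1[1]$ and $\xi_2[1]$. The error is therefore at least $(1-\eta)/(4\eta)$, and the ratio of the two errors is at least $1/(8\eta^2)$. ∎

## 7 Conclusion

This paper identified the property of a JPSD that decides how difficult recovery is.

*First, steepness takes the place of the condition number.* About $\sqrt s$ filters are sufficient on every graph and necessary on some. Spectra of bounded steepness can be handled in time nearly linear in the size of the graph, whereas polynomially steep spectra encode general sparse linear systems.

*Second, steepness measures the sensitivity to the graph.* Constant-factor errors in the weights cost a constant factor on all graphs exactly when the steepness is bounded.

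The best dependence on $T$ for arbitrary spectra and masks remains open here, as does the power of unrestricted algorithms for the combinatorial Laplacian.

## 8 Appendix

### 8.1 Implementation details

**Inexact smoothers.** Scale the problem so that the largest value of $h$ on $\{0\}\cup[a,b]$ is one. Let $\Xi\ge2$ bound $NT$, $b/a$, $\chi$ and the range of the masses. By Appendix 8.2, we have $0\preceq B_k,\bar B_k\preceq H_k^{-1}$. Moreover,
$$R_k=I-\Delta_k\bar B_k^{1/2}\big(I+\bar B_k^{1/2}\Delta_k\bar B_k^{1/2}\big)^{-1}\bar B_k^{1/2}.$$
Together with (8) below, this shows that all matrices in (2) have norm $\Xi^{O(1)}$.

Replace each $\hat J_k$ by a fixed symmetric approximation with error $\delta$. Each level of (2) and (3) amplifies small errors by at most $\Xi^{O(1)}$. So $\Theta_0$ stays symmetric and changes by at most $\delta\,\Xi^{O(r)}$. Since
$$KAA^\top K\preceq\|H_0^{-1}\|K\preceq\Xi^{O(1)}P,$$
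a choice $\log(1/\delta)=O(r\log\Xi)$ changes $P$ by at most a factor of two. This costs only a polylogarithmic factor.

**Multiplying by $\Sigma$.** Suppose that each $h(\cdot,\omega)$ is analytic in a fixed sector $|\arg z|<\vartheta$, with modulus at most $\Xi^{O(1)}$ on the part where $a/4\le|z|\le4b$. We use contour integration, as in [19].

After a Fourier transform in time, apply Cauchy's formula on the boundary of the region $a/2\le|z|\le2b$, $|\arg z|\le\vartheta/2$. In the variable $\log z$, this contour has logarithmic length and stays at constant distance from the singularities. Composite Gaussian quadrature therefore needs $\tilde O(1)$ nodes.

At each node, $(zI-L_G)(|z|I+L_G)^{-1}$ is normal and has bounded condition number. Richardson iteration on the normal equations thus applies $(zI-L_G)^{-1}$ with $\tilde O(1)$ Laplacian solves. The kernel of $L_G$ is handled separately, one connected component at a time.

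After symmetrization, we obtain a linear operator within a factor $1\pm\delta$ of $\Sigma$, at cost $\tilde O(ET)$. Using it changes $\dot x$ by $O(\delta)$ in the sense of (1).

### 8.2 Deferred proofs

*Proof of Proposition 1.* Fix $H\succ0$. For symmetric $X\succ-H$ and $0\preceq B\preceq H^{-1}$, define
$$\Phi(X,B)=X(I+BX)^{-1}.$$
If $H+X\succeq cH$ with $0<c\le1$, then
$$I+B^{1/2}XB^{1/2}\succeq I-(1-c)B^{1/2}HB^{1/2}\succeq cI.\tag{8}$$
So $\Phi$ is well defined and symmetric. Its domain is convex, and
$$d\Phi=(I+XB)^{-1}\,dX\,(I+BX)^{-1}-\Phi\,dB\,\Phi.$$
Hence $\Phi$ is increasing in $X$ and decreasing in $B$. Direct multiplication gives three identities, in which $R=(I+\Delta B)^{-1}$:
$$\begin{aligned}
\Phi(\Delta+X,B)&=R\Delta+R\,\Phi(X,BR)\,R^\top,\\
J\,\Phi(X,JBJ)\,J&=\Phi(JXJ,B),\\
\Phi(X,B+D)&=\Phi(\Phi(X,D),B).
\end{aligned}\tag{9}$$

*The recursion is well defined.* We claim that $0\preceq B_k\preceq H_k^{-1}$ for all $k$. We use the fact that $S\succ0$ and $S\succeq CHC^\top$ imply $C^\top S^{-1}C\preceq H^{-1}$. With $C=A$, this proves the claim for $k=0$.

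The weights in (2) are nonnegative and sum to one, so the claim for $k$ gives $0\preceq\bar B_k\preceq H_k^{-1}$. Put $C=\bar B_k^{1/2}$ and $S=I+C\Delta_kC$. Then $S\succ0$ by (8), so $R_k$ exists. Also $S\succeq CH_{k+1}C$, because $CH_kC\preceq I$. Since $B_{k+1}=CS^{-1}C$, the claim follows for $k+1$.

*The averaging error.* Drop the index $k$, and let $D=(I-J^2)H^{-1}$. We show that
$$0\preceq JBJ\preceq\bar B\preceq JBJ+D\preceq H^{-1}.\tag{10}$$
For a signal $z$, the vector $(Jz)_{v'}/u_{v'}$ is the average of the vectors $z_v/u_v$ with weights $\hat J[v',v]\,u_v/u_{v'}$. By Jensen's inequality,
$$(Jz)_{v'}^\top B(v')(Jz)_{v'}\le\sum_v\hat J[v',v]\,\frac{u_{v'}}{u_v}\,z_v^\top B(v')z_v.$$
Summing over $v'$ gives $JBJ\preceq\bar B$. Now apply the same inequality to the local matrix $H^{-1}-B\succeq0$. Averaging fixes $H^{-1}$, so $J^2H^{-1}-JBJ\preceq H^{-1}-\bar B$. This is the third inequality in (10). The last one follows from $JBJ\preceq J^2H^{-1}$.

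*Induction over scales.* Set $\Sigma_r^\pm=H_r$ and
$$\Sigma_k^+=J_k^2\Sigma_{k+1}^++(I-J_k^2)H_k,\qquad(\Sigma_k^-)^{-1}=J_k^2(\Sigma_{k+1}^-)^{-1}+(I-J_k^2)H_k^{-1}.$$
These matrices are positive definite, they commute with all $J_i$ and $H_i$, and $\Sigma_0^\pm=\Sigma^\pm$. We prove by downward induction that
$$\Phi(\Sigma_k^--H_k,B_k)\preceq\Theta_k\preceq\Phi(\Sigma_k^+-H_k,B_k).$$
For $k=r$, all three terms vanish. For $k<r$, put $X^\pm=\Sigma_{k+1}^\pm-H_k$ and drop the index $k$ again. The induction hypothesis, (3) and the first identity in (9) give
$$J\,\Phi(X^-,\bar B)\,J\preceq\Theta_k\preceq J\,\Phi(X^+,\bar B)\,J.$$

By (10) and monotonicity, the right side is at most
$$J\,\Phi(X^+,JBJ)\,J=\Phi(J^2X^+,B).$$
Since $H+J^2X^+=\Sigma_k^+$, this is the required upper bound.

Similarly, the left side is at least
$$J\,\Phi(X^-,JBJ+D)\,J=\Phi\big(J^2\Phi(X^-,D),B\big).$$
The matrices $H$, $J$, $D$ and $X^-$ commute, so
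$$H+J^2\Phi(X^-,D)=\Sigma_{k+1}^-\big(J^2+(I-J^2)H^{-1}\Sigma_{k+1}^-\big)^{-1}=\Sigma_k^-.$$
This is the required lower bound.

Finally, for every $\Sigma'\succ0$, the Woodbury identity reads
$$(A\Sigma'A^\top+\Sigma_w)^{-1}=K-KA\,\Phi(\Sigma'-H_0,B_0)\,A^\top K.$$
Taking $\Sigma'=\Sigma^\pm$ and using the case $k=0$ proves the proposition. ∎

*Proof of Proposition 2.* Let $\tau=1/(6\ell\sqrt m)$, and consider the orthogonal projection
$$\Pi=\frac1{1+\tau^2}\begin{pmatrix}I&\tau O^\top\\ \tau O&\tau^2I\end{pmatrix}.$$
We will make $L_G$ act on odd signals as
$$\lambda_1\Pi+\lambda_2(I-\Pi)=\begin{pmatrix}d_1I&-\bar w\,O^\top/\sqrt m\\-\bar w\,O/\sqrt m&d_2I\end{pmatrix},$$
where
$$d_1=\frac{\lambda_1+\tau^2\lambda_2}{1+\tau^2},\qquad d_2=\frac{\lambda_2+\tau^2\lambda_1}{1+\tau^2},\qquad\bar w=\frac{\lambda_2-\lambda_1}{6\ell(1+\tau^2)}.$$

Give mass $m$ to the vertices $(1,i,\pm)$ and mass one to the others. For a position $(j,i)$ of the pattern, give weight $\bar w(3+O_{ji})/2$ to the two edges joining equal signs, and weight $\bar w(3-O_{ji})/2$ to the two edges joining opposite signs. These weights lie in $[\bar w,2\bar w]$ and produce the required off-diagonal blocks.

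Let $\delta_v$ be the total weight of these edges at a vertex $v$. It does not depend on $O$, and
$$\delta_v\le3\ell\bar w\le\frac{\lambda_2}{2(1+\tau^2)}\le\tfrac12\min(md_1,d_2).$$
Give the edge inside a pair the weight $(md_1-\delta_v)/2$ for pairs of the first kind, and $(d_2-\delta_v)/2$ for pairs of the second kind. On odd signals this edge counts twice, which produces the required diagonal blocks. These weights lie between $\lambda_2/7$ and $2\lambda_2$. This proves (a) and (c).

The odd signals proportional to $\cos(\omega t)$ form a subspace that is invariant under $\Sigma$ and under the projection onto the observed pairs. The estimation problem therefore decouples along this subspace. On it, $\Sigma$ acts as $h_1\Pi+h_2(I-\Pi)$. Scaling this matrix to unit diagonal gives (6), with
$$\rho=\frac{\tau(h_1-h_2)}{\sqrt{(h_1+\tau^2h_2)(h_2+\tau^2h_1)}},\qquad\frac1\eta=\frac{\tau^2}{(1+\tau^2)^2}\,\frac{(h_1-h_2)^2}{h_1h_2}.\tag{11}$$
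Since $\sigma\ge2$, the last fraction is at least $\sigma\lambda_2/(4\lambda_1)$. Also $\lambda_1/(72\ell^2\lambda_2)\le\tau^2\le1/36$. Hence $1/\eta\ge\sigma/(400\ell^2)$, which proves (b) and the bound on $\eta$.

If $\lambda_2\le1$, then $d_1,d_2\le1$, so every degree is at most the corresponding mass. Loops make the two equal without changing $L_G$.

For the combinatorial form, replace each vertex of mass $m$ by $m$ copies of unit mass. Divide each of its edges equally among the copies, matching copies one to one across a pair. A signal with value $z_v$ at such a vertex corresponds to the value $z_v/\sqrt m$ on each copy. This map is an isometry that intertwines the two Laplacians and the two observation masks, so (a) and (b) carry over. Each weight still varies by at most a factor of two with $O$. ∎
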